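# Source separation with null cumulants: sharp rates for the sample criterion of high order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study source separation by global maximization of the sum of the moduli of the output cumulants of one order $p$. With exact cumulants, this criterion fails when two sources have a null cumulant of that order. We show that with sample cumulants the restriction disappears as $p$ grows.

Assume that the moment generating functions of the sources are entire and that all but at most one have a complex zero. Assume also that the sample size is at least a specified power of $p$. Then the residual crosstalk is $O_P(1/p)$, even if all the exact cumulants of order $p$ vanish. Two ternary sources attain this rate. If all the sources have densities and all the generating functions have zeros, the crosstalk is $O_P(1/p^2)$. A matching lower bound then holds as soon as two cumulants are null, however large the sample.

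## 1 INTRODUCTION

Blind source separation recovers independent signals from observations of their linear mixtures. After whitening, this is often done by maximizing a contrast built on the output cumulants [1]. Moreau [2] proved that the sum of the moduli of the cumulants of any order $(p,q)$, $p+q\ge3$, is a contrast, provided at most one source has a null cumulant of that order. With exact cumulants this hypothesis is necessary, since rotating two such sources leaves the criterion unchanged. It also underlies the sampling theory at orders three and four [3][4]. In [4] it is relaxed by combining the two orders.

Here we ask how far the hypothesis can be relaxed for the criterion of [2] itself, computed from data. When an exact cumulant is null, its estimate is pure sampling error. We show that at high order, for light-tailed sources, this error is exponentially larger near a source than at a proper mixture. The sampling error therefore performs the separation. For instance, odd-order criteria asymptotically separate bounded symmetric real sources as the order and the sample size grow, although the exact criteria are identically zero. We also prove lower bounds which determine the accuracy of this effect.

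The proofs use the classical fact that high-order cumulants are governed by the nearest zeros of the generating function; see e.g. [5]. Zeros of characteristic functions are used to estimate a mixture in [6]. Consistent separation without conditions on cumulants is known for other criteria, which use the whole characteristic function [7]. To our knowledge, it was not known for a single-order cumulant criterion with light-tailed sources, and neither were the rates below. Our results concern global maximizers, for fixed source laws and a fixed number of sources. We make no claim about the convergence of a gradient algorithm.

## 2 PROBLEM FORMULATION

Let $\mathbb K=\mathbb R$ or $\mathbb C$. The observations are $x=Ga$, where $a\in\mathbb K^N$, $N\ge2$, has independent, zero-mean, unit-variance components. Except in Corollary 1, the whitening is exact. Thus $G$, the separating matrix $H$ and the global matrix $S=HG$ are orthonormal over $\mathbb K$, and the output is $y=Sa$.

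Let $\hat{\mathrm E}$ be the average over $n$ independent observations, and let $[u^p]$ denote a Taylor coefficient at $0$. Replacing every moment by its sample average gives
$$\hat C_p\,y_i=p!\,[u^p]\log\hat{\mathrm E}e^{uy_i},\qquad \hat{\mathcal I}_p(S)=\sum_{i=1}^N|\hat C_p\,y_i|. \tag{1}$$
For real data this covers every order of the criterion of [2]. For complex data it is the order $(p,0)$; conjugated cumulants are treated in Theorem 3.

We write $\hat S$ for any global maximizer of (1) over orthonormal matrices. As in [2], the crosstalk is measured by
$$\mathrm{ind}(S)=\frac12\sum_i\Big(\frac{\sum_j|s_{ij}|^2}{\max_l|s_{il}|^2}-1\Big)+\frac12\sum_j\Big(\frac{\sum_i|s_{ij}|^2}{\max_l|s_{lj}|^2}-1\Big).$$
The criterion and the index are unchanged by permutations and phase changes of the rows. Near the identity, the index is comparable to $\max_{i\ne j}|s_{ij}|^2$.

**Assumption 1** *For all $j$ and all $c>0$, $\mathrm Ee^{c|a_j|}<\infty$. At most one of the entire functions $M_j(u)=\mathrm Ee^{ua_j}$ has no zero in $\mathbb C$.*

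This assumption holds in the following cases.

- The sources are real, their tails are $O(\exp(-c|x|^{1+\varepsilon}))$ for some $c,\varepsilon>0$, and at most one is Gaussian. Indeed $M_j$ has finite order. If it has no zero, it is the exponential of a polynomial by Hadamard's theorem. By Marcinkiewicz's theorem [8], only a Gaussian has such a generating function. In this class, Assumption 1 is thus exactly the identifiability condition of [1].
- The sources have finite complex alphabets. Indeed a zero-free function of exponential type is a single exponential.

Adding independent Gaussian noise to each source and renormalizing preserves the assumption.

If $M_j$ has zeros, let $\rho_j$ be their least modulus. Let $m_j$ be the largest multiplicity on the circle $|u|=\rho_j$, and $Z_j$ the set of zeros of that multiplicity on that circle. If $M_j$ has no zero, put $1/\rho_j=0$. Let $m=\max m_j$. For uniform, 4-QAM and 16-QAM sources, $m=1$.

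A sequence of pairs $(p,n)$ is called *admissible* if
$$p\to\infty\quad\text{and}\quad n\ge p^{2m}.$$
There is no upper restriction on $n$. We write $X=O_P(b)$ if $X/b$ is bounded in probability along the sequence.

## 3 SAMPLE CUMULANTS OF HIGH ORDER

Assumption 1 is in force and the sequence $(p,n)$ is admissible. For $w\in\mathbb C^N$, put
$$M(w)=\prod_jM_j(w_j),\qquad \hat M(w)=\hat{\mathrm E}e^{w^Ta},\qquad D_n=\sqrt n\,(\hat M-M).$$
Let $\mathbb Bf$ denote the Gaussian limit of $\sqrt n(\hat{\mathrm E}-\mathrm E)f(a)$, taken jointly in $f$.

The moments $\mathrm E|D_n(w)|^2$ are locally bounded, uniformly in $n$. By the mean value inequality and Montel's theorem, $D_n$ is tight in the space of entire functions. Hence it converges in law to $D(w)=\mathbb Be^{w^Ta}$.

The criterion depends on the data only through $D_n$. By Skorokhod's representation theorem, we may therefore assume that $D_n\to D$ locally uniformly, almost surely. Below, $C$ and $c$ are positive constants which may depend on the sample point, but not on $p$ or $n$.

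Let $C_pa_j$ be the exact cumulant, and define
$$k_j=\frac{C_pa_j}{(p-1)!},\qquad \tau_{j,n}=\frac{p^{m_j}}{\sqrt n}\le1,\qquad W_j=|k_j|+\tau_{j,n}\,\rho_j^{-p}.$$
If $M_j$ has no zero, put $W_j=|k_j|$.

It suffices to prove our results on a further subsequence of any given subsequence. So we may assume that these deterministic quantities converge:
$$\tau_{j,n}\to\tau_j,\qquad(\rho_j/z)^p\to d_z\quad(z\in Z_j),\qquad(\sqrt n\,W_j)^{1/p}\to\omega_j\in[0,\infty].$$
When $\omega_j>0$, we also assume $k_j/W_j\to c_j$, and put $\lambda_j=1-|c_j|$. Since $\omega_j\ge1/\rho_j$, at most one $\omega_j$ is zero. Source $j$ is called *strong* if $\omega_j=\infty$, and *ordinary* if $0<\omega_j<\infty$.

Define the homogeneous polynomials of degree $p$
$$F(w)=p\,[u^p]\log\hat M(uw),\qquad F^\circ(w)=F(w)-\sum_{j\text{ strong}}k_jw_j^p .$$
Maximizing (1) amounts to maximizing $\sum_i|F(s_i)|$, where the $s_i$ are the rows of $S$.

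Finally, for $z\in Z_j$ and $t\in\mathbb C^N$ near the basis vector $e_j$ with $t_j=1$, put
$$b_z=\lim_{u\to z}\frac{(1-u/z)^{m_j}}{M_j(u)}\ne0,\qquad \psi_{z,t}=\frac{e^{z\,t^Ta}}{\prod_{l\ne j}M_l(zt_l)},\qquad \Phi_j(x)=\sum_{k\ge1}\frac{(-\tau_j)^{k-1}x^k}{k\,(m_jk-1)!}.$$
The function $\Phi_j$ is entire, with $\Phi_j(0)=0$ and $\Phi_j'(0)\neq0$. Moreover $\mathrm E\psi_{z,t}=M_j(z)=0$.

**Proposition 1** *(i) For every $\varepsilon>0$, all large $p$ and all unit vectors $w\in\mathbb C^N$,*
$$\Big|F(w)-\sum_jk_jw_j^p\Big|\le n^{-1/2}\Big(\max_j\frac{|w_j|}{\rho_j}+\varepsilon\Big)^p, \tag{2}$$
$$|F^\circ(w)|\le n^{-1/2}\Big(\max_{j:\ \omega_j<\infty}\omega_j|w_j|+\varepsilon\Big)^p, \tag{3}$$
*where (3) is asserted along sequences of vectors whose strong coordinates tend to zero.*

*(ii) Let $j$ be ordinary. For some $\eta>0$, the functions $g_{j,n}=F^\circ/W_j$ converge uniformly on $\{t\in\mathbb C^N:t_j=1,\ |t_l|<\eta\text{ for }l\ne j\}$ to*
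$$g_j(t)=c_j+\lambda_j\sum_{z\in Z_j}d_z\,\Phi_j(b_z\,\mathbb B\psi_{z,t}). \tag{4}$$
*The sum is absent if $M_j$ has no zero. All derivatives converge locally uniformly.*

*Proof:* (i) Put $\gamma=\max_j|w_j|/\rho_j$. On the disc $|u|\le1/(\gamma+\varepsilon/2)$, the function $M(uw)$ is bounded away from zero, uniformly in $w$. Hence $\log(\hat M/M)(uw)=O(n^{-1/2})$ there. Cauchy's inequality bounds the left side of (2) by $Cp\,n^{-1/2}(\gamma+\varepsilon/2)^p$, which proves (2). Then (3) follows from $1/\rho_j\le\omega_j$ and $|k_j|\le W_j$, since the strong coordinates contribute $o(1)$ to $\gamma$.

(ii) For small $\eta$, the terms $k_lt_l^p$ with $l\neq j$ not strong are $o(W_j)$. If $M_j$ has no zero, (2) and homogeneity show that the sampling error is also $o(W_j)$ for small $\eta$, and we are done.

Otherwise choose $R>\rho_j$ such that $M_j$ has no zero in $\rho_j<|u|\le R$. For small $\eta$, the functions
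$$E_n(u,t)=\frac{D_n(ut)}{\prod_{l\ne j}M_l(ut_l)}$$
converge uniformly in $t$ and $|u|\le R$. For $z\in Z_j$ the limit of $E_n(z,t)$ is $\mathbb B\psi_{z,t}$. We have
$$F(t)-\sum_lk_lt_l^p=p\,[u^p]L(u),\qquad L(u)=\log\Big(1+\frac{E_n(u,t)}{\sqrt n\,M_j(u)}\Big).$$

Remove from the disc $|u|\le R$ the discs $|1-u/z|<T/p$ around the zeros $z$ of modulus $\rho_j$. On the remaining set, $|M_j|\ge c(T/p)^{m_j}$ for large $p$, with $c$ independent of $T$. Since $\tau_{j,n}\le1$, a large fixed $T$ makes the fraction in $L$ at most $1/2$ in modulus. So $L$ is holomorphic on that set, and we apply Cauchy's formula to it.

The outer circle contributes $O(p\,n^{-1/2}R^{-p})=o(W_j)$ to $p[u^p]L$. With $u=z(1-v/p)$, the circle around $z$ contributes
$$\frac{z^{-p}}{2\pi i}\oint_{|v|=T}L\big(z(1-v/p)\big)\,(1-v/p)^{-p-1}\,dv .$$
On this circle, $L/\tau_{j,n}\to0$ if the multiplicity of $z$ is less than $m_j$. If $z\in Z_j$, then uniformly in $v$ and $t$,
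$$\frac L{\tau_{j,n}}\to\sum_{k\ge1}\frac{(-\tau_j)^{k-1}}k\,(b_z\mathbb B\psi_{z,t})^k\,v^{-m_jk}.$$
Moreover $(1-v/p)^{-p-1}\to e^v$, and the residue of $e^vv^{-m_jk}$ is $1/(m_jk-1)!$. This gives (4). The derivatives converge because the functions are holomorphic. ∎

For discrete sources, $g_j(e_j)$ may be zero, as we shall see in Section 5. However, $g_j$ cannot vanish along a whole coordinate direction.

**Proposition 2** *Let $j$ be ordinary and $l\ne j$. Almost surely, $v\mapsto g_j(e_j+ve_l)$ has a nonzero Taylor coefficient at $0$. If $a_j$ has a density on $\mathbb K$, then $g_j(e_j)\ne0$ almost surely.*

*Proof:* If $\lambda_j=0$, then $|g_j|=1$. Suppose $\lambda_j>0$ and fix $t$. By (4), $g_j(t)$ is a real analytic function of the centered Gaussian vector $(\mathbb B\psi_{z,t})_{z\in Z_j}$. This vector has a density on its support, which is a real linear space. The function has constant term $c_j$, and its linear term is a nonzero multiple of $\mathbb B\Psi_t$, where
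$$\Psi_t=\sum_{z\in Z_j}d_zb_z\psi_{z,t},\qquad \mathrm E\Psi_t=0 .$$
A nonzero analytic function vanishes only on a null set. Hence
$$c_j\ne0\ \text{ or }\ \mathrm E|\Psi_t|^2>0\quad\Longrightarrow\quad g_j(t)\ne0\ \text{ almost surely.} \tag{5}$$
Now $\Psi_{e_j}=\sum_zd_zb_ze^{za_j}$ is a nonzero entire function of $a_j$. This proves the assertion about densities.

For the first assertion, suppose that $\Psi_{e_j+ve_l}=0$ almost surely for every small $v$. Put $f_z(x)=d_zb_ze^{zx}\ne0$. For all $x$ in the support of $a_j$ and all $y$ in the support of $a_l$, we get
$$\sum_{z\in Z_j}f_z(x)\,\frac{e^{zvy}}{M_l(zv)}=0, \tag{6}$$
as an identity between meromorphic functions of $v\in\mathbb C$. We show that this is impossible.

*Infinite support.* Write $e^{uy}/M_l(u)=\sum_kP_k(y)u^k$, where $P_k$ is a polynomial of degree exactly $k$. If $a_l$ has infinite support, no $P_k$ vanishes on all of it. Then (6) gives $\sum_zf_z(x)z^k=0$ for all $k\ge0$. This contradicts the invertibility of the Vandermonde matrix.

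*Finite support.* Take for $y$ a vertex of the convex hull of the support of $a_l$. Let $\Gamma$ be the set of $u$ such that $\mathrm{Re}(uy)>\mathrm{Re}(uy')$ for every other support point $y'$. It is an open sector of angle $\vartheta\in(0,\pi]$.

Let $u\to\infty$ along a ray. Except for finitely many rays, $e^{uy}/M_l(u)$ tends to $1/\mathrm P(a_l=y)$ inside $\Gamma$ and to $0$ outside. So (6) gives
$$\sum_{z\in Z_j:\ ze^{i\phi}\in\Gamma}f_z(x)=0 \tag{7}$$
for all but finitely many $\phi$ modulo $2\pi$.

The points of $Z_j$ have the same modulus, so at most one enters $\Gamma$ at a time as $\phi$ increases. When $z$ enters, the jump in (7) must be cancelled by a point which leaves. Hence $z'=ze^{i\vartheta}$ belongs to $Z_j$, and $f_{z'}(x)=f_z(x)$.

Apply this to two distinct points $x,x'$ of the support of $a_j$. We obtain
$$z(1-e^{i\vartheta})(x-x')\in2\pi i\,\mathbb Z\qquad\text{for every }z\in Z_j.$$
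So $Z_j$ lies on a line through the origin. It follows that $Z_j=\{z,-z\}$ and $\vartheta=\pi$. But then the sum in (7) consists of exactly one nonzero term, a contradiction. ∎

## 4 SOURCE SEPARATION WITH SAMPLE CRITERIA

**Theorem 1** *Under Assumption 1, along every admissible sequence,*
$$\mathrm{ind}(\hat S)=O_P(1/p).$$
*No condition is imposed on the exact cumulants of order $p$.*

*Proof:* Fix a sample point at which Propositions 1 and 2 hold, and any sequence of maximizers $S$. It suffices to show that every subsequence has a further subsequence on which $p\,\mathrm{ind}(S)$ is bounded. We extract subsequences and permute rows freely.

Say that source $j$ is *recovered* if $1-|s_{jj}|^2=O(1/p)$. Call a quantity *negligible* if it is $O(n^{-1/2}\varepsilon^p)$ for every $\varepsilon>0$. A negligible quantity is $o(W_jp^{-\nu})$ for every ordinary $j$ and every $\nu$.

*Step 1: strong sources.* As in Proposition 1 of [2], for $p\ge4$,
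$$\sum_i\Big|\sum_jk_js_{ij}^p\Big|\le\sum_j|k_j|\sum_i|s_{ij}|^p\le\sum_j|k_j|\max_i|s_{ij}|^2 .$$
Comparing $S$ with the identity and using (2), we get
$$\sum_j|k_j|\big(1-\max_i|s_{ij}|^2\big)\le n^{-1/2}C^p .$$
For a strong source, $(\sqrt n|k_j|)^{1/p}\to\infty$. After permuting the rows, $1-|s_{jj}|^2$ therefore decreases faster than any exponential, and the source is recovered.

A unit vector $w$ orthogonal to $s_j$ satisfies $|w_j|^2\le1-|s_{jj}|^2$. Hence
$$|k_j||w_j|^p\le n^{-1/2}C^p(1-|s_{jj}|^2)^{p/2-1}, \tag{8}$$
which is negligible. Thus $F-F^\circ$ is negligible on unit vectors orthogonal to the rows of the strong sources.

*Step 2: local bounds.* Suppose that a set $\mathcal A$ of sources, containing the strong ones, has been recovered. If $|\mathcal A|\ge N-1$, orthonormality gives $\mathrm{ind}(S)=O(1/p)$. Otherwise we shall recover one more source.

Let $V$ be the $\mathbb K$-span of the remaining rows, and let $s$ be a remaining row with largest $|F|$. Any unit vector of $V$ can be completed into an orthonormal basis of $V$. Since $S$ is a maximizer,
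$$N|F(s)|\ge\max_{w\in V,\ |w|=1}|F(w)|. \tag{9}$$

At least two sources lie outside $\mathcal A$, so at least one of them is ordinary. Let $j\notin\mathcal A$ be any ordinary source, and pick $l\notin\mathcal A\cup\{j\}$. Projecting $e_j$ and $e_l$ on $V$ gives two facts:

- there is $t^0\in V$ with $t^0_j=1$ and $|t^0-e_j|=O(p^{-1/2})$;
- the space $V_j=\{x\in V:x_j=0\}$ contains unit vectors tending to $e_l$.

Let $\nu$ be the degree of a nonzero coefficient given by Proposition 2. Let $Q$ be the Taylor polynomial of degree $\nu$ of $x\mapsto g_{j,n}(t^0+x)$ on $V_j$. By Proposition 1, its part of degree $\nu$ has norm at least $c$, and the remainder is at most $C|x|^{\nu+1}$ for small $|x|$. Put
$$\mu_j=\max\{|Q(x)|:x\in V_j,\ |x|\le p^{-1/2}\}.$$
All norms on polynomials of degree at most $\nu$ are equivalent. After rescaling, the part of $Q$ of degree $k$ therefore has norm at most $C\mu_jp^{k/2}$. It follows that, for small $|x|$,
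$$\mu_j\ge c\,p^{-\nu/2},\qquad |g_{j,n}(t^0+x)|\le C\mu_j(1+\sqrt p\,|x|)^\nu .$$
It also follows that, for large $p$, $|g_{j,n}(t^0+x)|\ge\mu_j/2$ at a point $x$ where $\mu_j$ is attained.

When $t_j=1$, homogeneity gives
$$|F^\circ(t/|t|)|=W_j\,|g_{j,n}(t)|\,(1+|t-e_j|^2)^{-p/2}.$$
Together with (8) and (9), this yields
$$|F^\circ(s)|\ge c\,W_j\mu_j\ge c\,W_j\,p^{-\nu/2}. \tag{10}$$
For $t\in V$ near $e_j$ with $t_j=1$, it also yields
$$|F^\circ(t/|t|)|\le C\,W_j\mu_j(1+X)^\nu e^{-X^2/4},\qquad X=\sqrt p\,|t-e_j|. \tag{11}$$

*Step 3: one more source.* Let $\omega=\max_{j\notin\mathcal A}\omega_j\in(0,\infty)$. We may assume that $s$ converges to a unit vector $s^\infty$. Its coordinates in $\mathcal A$ vanish. By (10),
$$\liminf\,(\sqrt n\,|F^\circ(s)|)^{1/p}\ge\omega.$$
By (3), some $j\notin\mathcal A$ then satisfies $\omega_j|s_j^\infty|\ge\omega$. This source is ordinary, and $|s^\infty_j|=1$.

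Let $t$ be the vector $s$ divided by its $j$-th coordinate. Comparing (10) with (11) gives $(1+X)^\nu e^{-X^2/4}\ge c$. So $X$ is bounded and source $j$ is recovered. Induction on $|\mathcal A|$ finishes the proof. ∎

Thus the condition on null cumulants in [2] can be replaced, for the sample criterion of growing order, by Assumption 1. For sources with densities the rate improves. When two cumulants are null, the improved rate is exact.

**Theorem 2** *Suppose that Assumption 1 holds, that every source has a density on $\mathbb K$, and that every $M_j$ has a zero. Along every admissible sequence,*
$$\mathrm{ind}(\hat S)=O_P(1/p^2).$$
*If moreover, for each $p$ in the sequence, at least two sources have a null cumulant of order $p$, then*
$$\lim_{\varepsilon\downarrow0}\ \limsup\ \mathrm P\big(\mathrm{ind}(\hat S)\le\varepsilon/p^2\big)=0 .$$

*Proof:* By the proof of Theorem 1, we may normalize the rows so that $s_{ii}>0$ and $\delta=\max_{i\ne j}|s_{ij}|=O(p^{-1/2})$. Off-diagonal entries in the row or column of a strong source are $o(1/p)$. All other sources are ordinary.

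Let $i\ne j$ be ordinary. By Proposition 2 we can define
$$L_{ij}=\frac{\partial_jg_i(e_i)}{g_i(e_i)},$$
and we have $|F(s_i)|\ge cW_i$. For $\zeta\in\mathbb K$ with $|\zeta|=1$, rotate the two rows:
$$s_i(\theta)=s_i\cos\theta+\zeta s_j\sin\theta,\qquad s_j(\theta)=s_j\cos\theta-\zeta^*s_i\sin\theta .$$
Along this rotation, the terms of $F-F^\circ$ are bounded by the right side of (8), and their derivatives by $p$ times that bound. Both are negligible. Since $F^\circ(w)=W_iw_i^p\,g_{i,n}(w/w_i)$, we obtain at $\theta=0$
$$\frac{d}{d\theta}\log|F(s_i(\theta))|=\mathrm{Re}\,\zeta(ps_{ji}+L_{ij})+o(1),$$
$$\frac{d}{d\theta}\log|F(s_j(\theta))|=-\mathrm{Re}\,\zeta^*(ps_{ij}+L_{ji})+o(1).$$

Orthogonality of the rows gives $s_{ij}=-s_{ji}^*+O(\delta^2)$. Put $\beta=|F(s_i)|/(|F(s_i)|+|F(s_j)|)$. The criterion is stationary for every $\zeta$, so
$$p\,s_{ji}=-\beta L_{ij}+(1-\beta)L_{ji}^*+O(p\delta^2)+o(1). \tag{12}$$
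Since $p\delta^2$ is bounded, (12) gives $\delta=O(1/p)$. This is the upper bound. It also shows that $p\delta^2\to0$ and $s_{ii}^p\to1$.

For the lower bound, we may assume that $k_1=k_2=0$ and that $W_1/(W_1+W_2)$ converges. Sources 1 and 2 are then ordinary, with $\lambda_1=\lambda_2=1$. It suffices to show that $ps_{21}$ has an almost surely nonzero limit.

Let $\xi$ be the family of variables $\mathbb Be^{za_j}$, for $z\in Z_j$ and $j=1,2$. The values $g_1(e_1)$, $g_2(e_2)$ and the limit of $\beta$ are functions of $\xi$. Since $M_2'(0)=0$, (4) gives
$$\partial_2g_1(e_1)=\sum_{z\in Z_1}\alpha_z\,\mathbb B[e^{za_1}a_2],\qquad \alpha_z=z\,d_zb_z\,\Phi_1'(b_z\mathbb Be^{za_1}).$$
The $\alpha_z$ are almost surely nonzero, because $\Phi_1'$ has at most countably many zeros and $\mathbb Be^{za_1}$ has no atom. Put $\varphi_1(x)=\sum_z\alpha_ze^{zx}$, and define $\varphi_2$ in the same way for source 2.

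The functions $e^{za_1}a_2$ ($z\in Z_1$) and $a_1e^{za_2}$ ($z\in Z_2$) have zero conditional mean given either source. Their images under $\mathbb B$ are therefore jointly independent of $\xi$. Given $\xi$, the limit in (12) has the law of $\mathbb Bf$ for the fixed centered function
$$f=A_1\,\varphi_1(a_1)\,a_2+A_2\,a_1^*\,\varphi_2(a_2)^*,\qquad (A_1,A_2)\ne(0,0).$$

It remains to check that $f$ is not almost surely zero. This is clear if $A_1=0$. Otherwise, $f=0$ would give, on fixing $a_2\ne0$, an identity $\varphi_1(x)=\kappa x^*$ on a set of positive measure in $\mathbb K$. By real analyticity it would hold on all of $\mathbb K$, so $\varphi_1''=0$ on the real line. This is impossible, since the exponents $z$ are distinct and nonzero.

So the limit of $ps_{21}$ is conditionally Gaussian with nonzero variance, and is almost surely nonzero. ∎

Hence, with two null cumulants, no increase of the sample size brings the crosstalk below the order $1/p^2$. The upper bounds survive when the whitening is estimated from the same data.

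**Corollary 1** *The upper bounds of Theorems 1 and 2 hold, under the same assumptions on the sources and on $(p,n)$, when $G$ is any invertible matrix and the data are whitened with their sample covariance.*

*Proof:* The global matrix is now $U\hat R^{-1/2}$, where $U$ is orthonormal and $\hat R$ is the sample covariance of $a$. Jointly with $D_n$, we have
$$\sqrt n(\hat R^{-1/2}-I)\to\Delta=-\tfrac12\mathbb B[aa^H].$$
For the data $\hat R^{-1/2}a$, the limit $D(w)$ is replaced by $D(w)+w^T\Delta\nabla M(w)$. So Proposition 1 holds with $\psi_{z,t}$ replaced by
$$\psi_{z,t}-\tfrac12\,zM_j'(z)\,(t^Ta)\,a_j^* .$$

If $m_j>1$, nothing changes. If $m_j=1$, then $b_z=-1/(zM_j'(z))$, and $\Psi_t$ changes by $\frac12(\sum_zd_z)(t^Ta)a_j^*$. In that case
$$k_j=[u^{p-1}]\frac{M_j'}{M_j}=-\sum_{z\in Z_j}z^{-p}+o(\rho_j^{-p}).$$
Thus either $\sum_zd_z=0$ and $\Psi_t$ is unchanged, or $c_j\ne0$. By (5), Proposition 2 remains true.

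The proofs of the upper bounds now apply to $U$. Finally, $\hat R^{-1/2}=I+O_P(1/p)$ because $n\ge p^2$. ∎

We turn to circular sources, whose laws are invariant under all phase rotations. They have $\mathrm Ee^{ua_j}\equiv1$, so Assumption 1 fails. We use instead the sample cumulants $\hat C_{p,q}$ with $p$ plain and $q$ conjugated arguments. For $p\ne q$, their exact values are all null. In the next theorem, $\rho_j$, $m_j$, $Z_j$ and $m$ refer to the even functions $M_j(u)=\mathrm Ee^{u\,\mathrm{Re}\,a_j}$.

**Theorem 3** *Let the sources be circular, with densities on $\mathbb C$ and all exponential moments. Suppose that every $M_j$ has a zero, as is the case for bounded sources. Let $h=p-q\ge0$ be fixed, $r=p+q\to\infty$ and $n/r^{2m}\to\infty$. With exact whitening, every global maximizer $\hat S$ of $\sum_i|\hat C_{p,q}\,y_i|$ satisfies $\mathrm{ind}(\hat S)=O_P(1/r^2)$.*

*Proof:* Put $\hat M(w,w')=\hat{\mathrm E}\exp\big((w^Ta+w'^Ta^*)/2\big)$. Its expectation is the entire function $\prod_jM_j\big((w_jw_j')^{1/2}\big)$. Define
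$$F(w,w')=\frac r{2\pi}\int_0^{2\pi}e^{-ih\phi}\,[u^r]\log\hat M(ue^{i\phi}w,\,ue^{-i\phi}w')\,d\phi .$$
Then $F(w,w^*)=r2^{-r}\hat C_{p,q}(w^Ta)/(p!\,q!)$, and its modulus is homogeneous of degree $r$. Its exact counterpart is $\sum_jk_j|w_j|^r$, where $k_j=r[u^r]\log M_j$ if $h=0$, and $k_j=0$ otherwise.

Use the notation of Section 3 with $r$ in place of $p$. For $w'=w^*$, the exact generating function in the integrand is $\prod_jM_j(u|w_j|)$. So the proof of Proposition 1(i) applies, uniformly in $\phi$.

For $w_j=w_j'=1$ and the other coordinates small, that generating function is $M_j(u)$ times a factor without zeros in $|u|\le R$. So the proof of Proposition 1(ii) applies, uniformly in $(\phi,w,w')$. We integrate over $\phi$ and then set $w'=w^*$. This gives convergence of $g_{j,n}$ with all its derivatives in the real variables.

Here $\tau_j=0$, so $\Phi_j$ is linear. With $I_h$ the modified Bessel function,
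$$g_j(e_j)=c_j+\frac{\lambda_j}{(m_j-1)!}\,\mathbb B\Big[e^{ih\arg a_j}\sum_{z\in Z_j}d_zb_z\,I_h(z|a_j|)\Big].$$
The bracket has mean zero. The terms for $z$ and $-z$ are equal, because $b_{-z}=b_z$, $d_{-z}=(-1)^rd_z$ and $r\equiv h\pmod 2$.

All Taylor coefficients of $I_h$ of degrees $h,h+2,\dots$ are nonzero. A Vandermonde argument in $z^2$ then shows that the sum is a nonzero entire function of $|a_j|$. Hence $g_j(e_j)\ne0$ almost surely.

The proof of Theorem 1 now applies with $\nu=0$. In the rotation argument of Theorem 2, the terms involving $L_{ij}$ and $L_{ji}$ become bounded real-linear functions of $\zeta$. This gives $rs_{ji}=O(1)$. ∎

## 5 EXAMPLES

We consider two real, symmetric, identically distributed sources, with exact whitening and odd $p$. The exact criterion is then identically zero. After normalization, $\hat S$ has rows $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$ with $|\theta|\le\pi/4$, and $\mathrm{ind}(\hat S)=2\tan^2\theta$.

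The first example shows that the rate of Theorem 1 cannot be improved.

**Proposition 3** *Put $\sigma^2=1+\cosh\pi$. Let both sources take the values $\pm\sigma$ with probability $1/(2\sigma^2)$ each, and $0$ otherwise. If $p\to\infty$ with $p\equiv1\pmod4$ and $n/p^5\to\infty$, then*
$$p\,\mathrm{ind}(\hat S)\to2\quad\text{in probability.}$$

*Proof:* Here $M_j(u)=(\cosh\pi+\cosh\sigma u)/\sigma^2$. Its nearest zeros are simple and form the set $Z=\{\pi(\pm1\pm i)/\sigma\}$. Let $\rho$ be their modulus. Then $W_1=W_2=W=\tau_n\rho^{-p}$, where $\tau_n=p/\sqrt n\to0$.

We first bound $F(e_j)$. On the disc $|u|\le\rho(1-1/p)$, we have $D_n(ue_j)/(\sqrt nM_j(u))=O(\tau_n)$. Expanding the logarithm and using Cauchy's inequality,
$$F(e_j)=\tau_n\,[u^p]\frac{D_n(ue_j)}{M_j(u)}+O(p\,\tau_n^2\rho^{-p}).$$
The odd part of $D_n(ue_j)$ is a bounded multiple of $\sinh\sigma u$, hence of $M_j'(u)$. For some $R>\rho$,
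$$[u^p]\frac{M_j'}{M_j}=-\sum_{z\in Z}z^{-p-1}+O(R^{-p}).$$
The sum vanishes, since $iZ=Z$ and $p+1\equiv2\pmod 4$. Therefore
$$g_{j,n}(e_j)=O\big((\rho/R)^p\big)+O(p^2/\sqrt n)=o(p^{-1/2}).$$

Next, (4) gives
$$B_1:=\partial_2g_1(e_1)=\mathbb B[\varphi(a_1)a_2],\qquad\varphi(x)=-\sum_{z\in Z}\frac{d_z\,e^{zx}}{M_1'(z)}.$$
We have $M_1'(z)=-\mathrm{sgn}(\mathrm{Re}\,z)\sinh(\pi)/\sigma$. So $\varphi(0)=4\sigma\cos(p\pi/4)/\sinh\pi\ne0$, with $p$ fixed modulo 8 along the subsequence. Since $\mathrm P(a_1=0)>0$, it follows that $B_1\ne0$ almost surely. Put $B_2=\partial_1g_2(e_2)$.

With $\theta=x/\sqrt p$, we obtain, locally uniformly in $x$,
$$\frac{\sqrt p}W\big(|F(s_1)|+|F(s_2)|\big)\to(|B_1|+|B_2|)\,|x|\,e^{-x^2/2}.$$
By the proof of Theorem 1, the maximizing $x$ stays bounded. Hence $x^2\to1$ and $2p\tan^2\theta\to2$. ∎

The second example gives the limit law behind Theorem 2 in a familiar case.

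**Proposition 4** *Let both sources be uniform on $[-\sqrt3,\sqrt3]$. If $p\to\infty$ through odd values and $n/p^2\to\infty$, then*
$$p^2\,\mathrm{ind}(\hat S)\to\frac{4\pi^2}3\,\frac{Y^2}{(|X_1|+|X_2|)^2}\quad\text{in law,}$$
*where $X_1,X_2,Y$ are independent standard Gaussian variables.*

*Proof:* The nearest zeros are $\pm i\alpha$ with $\alpha=\pi/\sqrt3$. They are simple, and $b_z=1$. By (4),
$$g_1(e_1+ve_2)=\pm\frac{2\,\mathbb B[\sin\alpha(a_1+va_2)]}{M_2(i\alpha v)},$$
and symmetrically for $g_2$. Put
$$X_j=\sqrt2\,\mathbb B[\sin\alpha a_j],\qquad Y_1=\sqrt2\,\mathbb B[a_2\cos\alpha a_1],\qquad Y_2=\sqrt2\,\mathbb B[a_1\cos\alpha a_2].$$
These four jointly Gaussian variables are uncorrelated and have unit variance. We have $L_{12}=\alpha Y_1/X_1$, $L_{21}=\alpha Y_2/X_2$ and $\beta\to|X_1|/(|X_1|+|X_2|)$. So (12) gives
$$p\,s_{21}\to\alpha\,\frac{Y_2\,\mathrm{sgn}X_2-Y_1\,\mathrm{sgn}X_1}{|X_1|+|X_2|}.$$
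The numerator is Gaussian with variance 2 and is independent of $(X_1,X_2)$. The result follows from $\mathrm{ind}(\hat S)\sim2s_{21}^2$. ∎

## REFERENCES

[1] P. Comon, "Independent component analysis, a new concept?", *Signal Processing*, vol. 36, pp. 287–314, 1994.

[2] E. Moreau, "Criteria for complex sources separation", in *Proc. EUSIPCO*, Trieste, 1996.

[3] J. Miettinen, S. Taskinen, K. Nordhausen and H. Oja, "Fourth moments and independent component analysis", *Statistical Science*, vol. 30, pp. 372–390, 2015.

[4] J. Virta, K. Nordhausen and H. Oja, "Joint use of third and fourth cumulants in independent component analysis", arXiv:1505.02613, 2015.

[5] C. Flindt, C. Fricke, F. Hohls, T. Novotný, K. Netočný, T. Brandes and R. J. Haug, "Universal oscillations in counting statistics", *Proc. Natl. Acad. Sci. USA*, vol. 106, pp. 10116–10119, 2009.

[6] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun and Y. Bi, "Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA", arXiv:2611.11852, 2026.

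[7] A. Chen and P. J. Bickel, "Consistent independent component analysis and prewhitening", *IEEE Trans. Signal Processing*, vol. 53, pp. 3625–3632, 2005.

[8] J. Marcinkiewicz, "Sur une propriété de la loi de Gauss", *Mathematische Zeitschrift*, vol. 44, pp. 612–618, 1939.
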